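\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf A Model-Free Limit Law for the Dual Variables of High-Dimensional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

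\begin{document}
\maketitle

\begin{abstract}
The dual variables of quantile regression can be used to measure and remove its coverage bias. Gibbs, Cherian and Cand\`es obtained their limiting distribution in a Gaussian linear model with aspect ratio below $2/\pi$. We find this distribution without a model and at any aspect ratio. The covariates need only have uniformly integrable squared projections, so no independence or concentration property is assumed. The response needs no moments, and the regularizer may be any convex function that keeps the fit bounded. Every dual solution is asymptotically distributed as a rescaled and clipped residual with added Gaussian noise, where the scale and the noise level may depend on the covariates. As a special case, the Gaussian limit holds for all designs with i.i.d.\ entries of finite variance, at every aspect ratio under $L_1$ or $L_2$ regularization.
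\end{abstract}

\section{Introduction}

Quantile regression \citep{KB78} misses its nominal coverage level when the dimension $d$ is comparable to the sample size $n$ \citep{Bai21}. \citet{GCC25} showed how to repair this using the solution $\hat\eta$ of the dual program, which up to a shift is the vector of regression rank scores \citep{GJ92}. The signs of $\hat\eta$ record leave-one-out coverage, and an empirical quantile of $\hat\eta$ calibrates a deterministic conformal procedure. The main result supporting these methods, their Theorem 4.1, says that the empirical distribution of the $\hat\eta_i$ has a deterministic limit.

The methods can be run on any dataset, but the theorem is much narrower. It requires standard Gaussian covariates, a linear model with i.i.d.\ random coefficients, independent errors with finite variance and a positive density, a regularizer obeying several analytic conditions, and $d/n\to\gamma<2/\pi$. Its authors expect that larger $\gamma$ and non-Gaussian i.i.d.\ entries can be allowed.

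In this article we confirm both expectations for $L_1$ and $L_2$ regularization, as a consequence of a theorem that needs no model for the data. It covers, for example, every whitened design with $\sup_{\|v\|=1}\E|X^\top v|^{2+\delta}$ bounded. We show that the $\hat\eta_i$ are asymptotically distributed as
\[
\frac{Y-X^\top\mu+\sigma(X)g}{\rho(X)}\quad\text{clipped to }[\tau-1,\tau],\qquad g\sim\mathcal N(0,1),
\]
where $\mu$, $\sigma(\cdot)$ and $\rho(\cdot)$ come from a convex program that involves only the population distribution and the regularizer.

Section~\ref{sec:design} develops the structure theory for the covariates that makes this possible. Section~\ref{sec:main} states the main theorem and its corollaries. All proofs are in the appendix.

Our results belong to the literature on exact asymptotics for M-estimators, which for Gaussian designs rests largely on the inequality of \citet{Gordon85} as developed by \citet{TAH18}. \citet{EK18} treats elliptical-type designs with smooth losses and ridge regularization. \citet{HS23} prove universality for independent entries in a linear model, including for nonsmooth losses and max-min problems, and show that it can fail for general isotropic designs. \citet{MS22} and \citet{Dandi23} allow dependence, but assume that projections of the covariates are asymptotically Gaussian on the parameter set, overall or within given mixture components. The closest work is that of \citet{Yaakoubi26} and \citet{Zhang26}, where test predictions take the form $X^\top\mu+\sigma g$. The latter paper proves this under a Poincar\'e inequality for the data, for $C^4$ losses and strongly convex or lasso penalties. We need neither that inequality nor smoothness or strong convexity. Our target is also different. A positive fraction of the residuals of a quantile regression can vanish, and on those observations the residual does not determine the dual variable. A description of the primal fit is therefore not enough, and we must control non-concave perturbations of the dual program.

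\textbf{Notation:} The data are i.i.d.\ copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)\in\R^d\times\R$. An intercept, if present, is a coordinate of $X$. The level $\tau\in(0,1)$ is fixed, while the dimension, the data distribution and the regularizer $\cR$ may depend on $n$. Put $I=[\tau-1,\tau]$, $\tau_0=\min\{\tau,1-\tau\}$, $\ell(t)=\max_{\eta\in I}\eta t$ and $r=\cR/n$. The primal and dual objectives are
\begin{align*}
F_n(w)&=\frac1n\sum_{i=1}^n\big[\ell(Y_i-X_i^\top w)-\ell(Y_i)\big]+r(w),&& w\in\R^d,\\
D_n(\eta)&=\inf_{w}\Big\{\frac1n\sum_{i=1}^n\big[\eta_i(Y_i-X_i^\top w)-\ell(Y_i)\big]+r(w)\Big\},&&\eta\in I^n.
\end{align*}
For closed convex $\cR$, the minimax theorem gives $\max D_n=\inf F_n$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the $L^2$ norm of a random element, $[t]_A$ for the point of the interval $A$ nearest to $t$, $\Law$ for a law, and $\dist$ for the L\'evy--Prokhorov metric.

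\section{Decomposing the covariate distribution}\label{sec:design}

An invertible linear change of coordinates, absorbed into $\cR$, leaves $D_n$ unchanged. We therefore take the covariates to be whitened. Our only condition on them is the following.

\begin{assumption}\label{as:X}
We have $\E XX^\top=I_d$, $d\le\Gamma n$ for a constant $\Gamma$, and
\[
\lim_{M\to\infty}\ \sup_n\ \sup_{\|v\|=1}\E\big[(X^\top v)^2\one\{|X^\top v|>M\}\big]=0 .
\]
\end{assumption}

Consider a measurable partition $k:\R^d\to\{1,\dots,K\}$ with cell probabilities $p_k$. Write $\E_k$ and $\Law_k$ for expectation and law given $k(X)=k$, and set $\Sigma_k=\E_kXX^\top$ and $|u|_k=(u^\top\Sigma_ku)^{1/2}$. We call a sequence of partitions \emph{regular} if $\min_kp_k\ge1/\log n$ and
\begin{equation}\label{eq:regular}
\kappa_n:=\frac1n\sup_{\|A\|\le1}\E\big|X^\top AX-\tr(A\Sigma_{k(X)})\big|\to0 .
\end{equation}
Since $\sum_kp_k\Sigma_k=I_d$, a regular partition has $K\le\log n$ and $\|\Sigma_k\|\le\log n$.

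For $K=1$, (\ref{eq:regular}) is the concentration of quadratic forms that underlies the Marchenko--Pastur law \citep{Yaskov16}. It holds for i.i.d.\ entries of finite variance, for four-wise independent entries with bounded fourth moments, and under a Poincar\'e inequality with bounded constant. It typically fails for elliptical laws and for mixtures with different covariances. Our first result says that a partition always restores it.

\begin{proposition}\label{prop:partition}
Under Assumption~\ref{as:X}, a regular sequence of partitions exists.
\end{proposition}

From now on we fix any regular sequence. Let $G$ be distributed as $\mathcal N(0,\Sigma_{k(X)})$ given $(X,Y)$. The projection $X^\top u$ need not resemble $G^\top u$, and it may be strongly related to $Y$. The next result shows that both effects are caused by only $e^{o(n)}$ directions. For $\mu\in\R^d$ and a finite set $N$ of unit vectors, define the seminorm
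\[
\|u\|_\mu=\max\Big\{\max_{a\in N}|a^\top u|,\ \sum_kp_k|\mu^\top\Sigma_ku|\Big\}.
\]

\begin{proposition}\label{prop:clt}
Suppose that Assumption~\ref{as:X} holds and that the laws of $Y$ are tight. Let $T=T_n(X,Y)\in[-1,1]$. There are sets $N=N_n$ with $\log|N|=o(n)$ such that, for every fixed $m$ and all bounded sequences $\mu,u_1,\dots,u_m$ with $\max_j\|u_j\|_\mu\to0$,
\[
\sum_kp_k\,\dist\Big(\Law_k\big(Y,T,X^\top\mu,(X^\top u_j)_{j\le m}\big),\ \Law_k\big(Y,T,X^\top\mu,(G^\top u_j)_{j\le m}\big)\Big)\to0 .
\]
\end{proposition}

\section{High-dimensional consistency}\label{sec:main}

We ask that the response be of order one and that no bounded linear function reproduce it on a set of positive probability.

\begin{assumption}\label{as:Y}
The laws of $Y$ are tight, and for every $C>0$,
\[
\lim_{t\downarrow0}\ \limsup_n\ \sup_{\|w\|\le C}\PP(|Y-X^\top w|\le t)=0 .
\]
\end{assumption}

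The second requirement holds if $Y\mid X$ has a uniformly bounded density, or if $Y=f_n(X)+\epsilon$ with independent noise from a fixed atomless law. Some such condition is needed, since for $Y=0$ and $\cR=0$ every feasible dual vector is optimal.

\begin{assumption}\label{as:R}
The function $\cR:\R^d\to[0,\infty]$ is convex and lower semicontinuous, with $\cR(0)=0$. There is a constant $B\ge1$ such that, with probability tending to one, $F_n$ has a minimizer of norm at most $B$.
\end{assumption}

The last condition says that the fitted predictor has bounded mean square. It is automatic in the usual cases.

\begin{lemma}\label{lem:bounded}
Under Assumptions~\ref{as:X} and \ref{as:Y} and the first sentence of Assumption~\ref{as:R}, such a $B$ exists in each of the following cases.
\begin{enumerate}
\item[(a)] The partition with $K=1$ is regular and $\limsup d/n<1$.
\item[(b)] For a fixed $\lambda>0$, either $\cR(w)\ge\lambda\sqrt d\sum_j|\beta_j|$ or $\cR(w)\ge\lambda d\|\beta\|^2$, where $\beta$ is $w$ with at most one coordinate removed.
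\item[(c)] The ratio $d/n$ stays below a positive constant that depends only on the rate of convergence in Assumption~\ref{as:X}.
\end{enumerate}
\end{lemma}

We now define the asymptotic program. Let $g\sim\mathcal N(0,1)$ and $h_1,\dots,h_K\sim\mathcal N(0,I_d)$ be independent of each other and of $(X,Y)$. Put $\xi_k(u)=h_k^\top\Sigma_k^{1/2}u/\sqrt{np_k}$. The optimization variable is a square-integrable function $W\in\R^d$ of $h=(h_1,\dots,h_K)$. Set
\[
\sigma_k(W)^2=\E|W-\E W|_k^2,\qquad b_k(W)=\E\,\xi_k(W),\qquad S_W=Y-X^\top\E W+\sigma_{k(X)}(W)\,g .
\]
For $I$-valued functions $\eta$ of $(X,Y,g)$, define
\begin{equation}\label{eq:program}
\begin{gathered}
L(W,\eta)=\E[\eta S_W-\ell(Y)]-\sum_kp_k\,b_k(W)\,(\E_k\eta^2)^{1/2}+\E\,r(W),\\
\cV(W)=\sup_\eta L(W,\eta),\qquad V_n=\min_{\|W\|_2\le B}\cV(W).
\end{gathered}
\end{equation}
This program is convex and its minimum is attained (Appendix~\ref{app:program}). Replacing $h_k$ by $-h_k$ changes only the sign of $b_k$, so we may restrict to \emph{admissible} $W$, meaning that all $b_k(W)\ge0$. For these, the supremum over $\eta$ is attained at
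\begin{equation}\label{eq:eta}
\eta_W=\big[S_W/\rho_{k(X)}\big]_I,\qquad \rho_k=\sup\big\{t\ge0:\ \E_k\,[S_W]_{tI}^2\le b_k(W)^2\big\},
\end{equation}
read as a limit when $\rho_k\in\{0,\infty\}$ (Lemma~\ref{lem:cell}). A \emph{near-minimizer} is a sequence of admissible $W$ with $\|W\|_2\le B$ and $\cV(W)-V_n\to0$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:X}--\ref{as:R} hold, and let $W$ be any near-minimizer of (\ref{eq:program}). Then $\inf F_n-V_n\to0$ in probability. For every continuous $\psi:I\to\R$, all measurable weights $T_n:\R^d\times\R\to[-1,1]$ and every $\delta>0$,
\[
\PP\bigg(\text{all dual solutions }\hat\eta\text{ satisfy }\Big|\frac1n\sum_{i=1}^nT_n(X_i,Y_i)\psi(\hat\eta_i)-\E\big[T_n(X,Y)\psi(\eta_W)\big]\Big|\le\delta\bigg)\to1 .
\]
The same is true of all $\hat\eta$ with $D_n(\hat\eta)\ge\max D_n-\delta_n$, for any given $\delta_n\to0$. Limit points of $\Law(\eta_W)$ have no atoms outside $\{\tau-1,0,\tau\}$.
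\end{theorem}

Conditionally on the population coefficients, the hypotheses of Theorem 4.1 of \citet{GCC25} imply ours by Lemma~\ref{lem:bounded}(a), and their statement corresponds to $T_n=1$. General weights give the distribution of the dual variables within any subpopulation. Because the data distribution may change freely with $n$, so may $\Law(\eta_W)$. Corollary~\ref{cor:linear} gives a fixed limit in the linear model.

Uniform integrability cannot be dropped. Let $X$ be $\sqrt d$ times a uniformly chosen basis vector, with $d=\lfloor n/2\rfloor$, $Y$ an independent Gaussian, $\cR=0$ and $\tau=1/3$. A positive fraction of the observations share their basis vector with exactly one other observation, and each such pair has dual values $\pm1/3$. This creates an atom at $-1/3$, which the theorem excludes.

The theorem has three corollaries. The first gives a formula for the training-conditional coverage. Write $\mathrm{cover}(w)=\PP(Y\le X^\top w)$ for fixed $w$.

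\begin{corollary}\label{cor:coverage}
In the setting of Theorem~\ref{thm:main}, suppose that $\rho_{k(X)}=O_\PP(1)$, as is always the case when $K=1$ and $\limsup d/n<1$. Then, uniformly over dual solutions $\hat\eta$ and primal solutions with $\|\hat w\|\le B$,
\[
\frac1n\sum_{i=1}^n\one\{\hat\eta_i\le0\}=\PP(S_W\le0)+o_\PP(1),\qquad \mathrm{cover}(\hat w)=\PP(S_W\le0)+o_\PP(1).
\]
\end{corollary}

The second makes the program explicit for unregularized regression. It also shows that the fixed dual threshold of \citet{GCC25} is consistent on the whole range $\gamma<1$.

\begin{corollary}\label{cor:unreg}
Suppose that Assumptions~\ref{as:X} and \ref{as:Y} hold, the partition with $K=1$ is regular, $\cR=0$ and $d/n\to\gamma\in(0,1)$. For large $n$ there are $\mu\in\R^d$ and $\sigma,\rho\in(0,\infty)$ such that $S=Y-X^\top\mu+\sigma g$ and $\eta=[S/\rho]_I$ satisfy
\[
\E[X\eta]=0,\qquad \PP(S\in\rho I)=d/n,\qquad \rho^2\,\E\eta^2=\sigma^2d/n,
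\]
and Theorem~\ref{thm:main} holds with $\eta_W=\eta$. Uniformly over dual solutions, the empirical $\tau$-quantile of $\hat\eta$ differs from the $\tau$-quantile of $\eta$ by $o_\PP(1)$.
\end{corollary}

The third establishes the two extensions anticipated in that paper.

\begin{corollary}\label{cor:linear}
Let $X=(1,X^\circ)$, where $X^\circ$ has i.i.d.\ entries from a fixed law with mean zero and variance one. Let $Y=\tilde\beta^\top X^\circ+\epsilon$, with $\epsilon$ independent of $X$ and drawn from a fixed atomless law $P_\epsilon$. Suppose that the empirical law of the $\sqrt d\tilde\beta_j$ converges to $P_\beta$ in quadratic Wasserstein distance. Let $\cR(\beta_0,\beta)=\sum_j\nu(\sqrt d\beta_j)$ with $\nu(t)=\lambda_1|t|+\lambda_2t^2$ and $\lambda_1,\lambda_2\ge0$, and let $d/n\to\gamma\in(0,\infty)$, with $\gamma<1$ if $\nu=0$. Then there is a law $P_\eta$, depending only on $(\tau,\gamma,\nu,P_\epsilon,P_\beta)$, such that $\frac1n\sum_i\psi(\hat\eta_i)\to\int\psi\,dP_\eta$ in probability, uniformly over dual solutions, for every continuous $\psi$.
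\end{corollary}

To prove Theorem~\ref{thm:main}, we cut the parameter space into $e^{o(n)}$ pieces on which Proposition~\ref{prop:clt} applies, and replace the rows of the design one at a time. The replacement uses the polynomial approximation of Gibbs averages from \citet{MS22}, adapted to max-min problems. We then apply Gordon's inequality blockwise, as in \citet{Akh24}. Posing the limit as a convex program over random variables follows the approach of \citet{BK23} for Gaussian designs.

\section{Conclusions}

The dual variables of quantile regression have a deterministic asymptotic distribution under weak tail, nondegeneracy and boundedness conditions. Gaussian covariates, a linear model and a small aspect ratio are all unnecessary. Our arguments use compactness and give no rate of convergence. They also leave out sparse designs, for which the form of the limit can change.

\appendix

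\section{Proofs for Section~\ref{sec:design}}

We use three elementary facts throughout. First, a limit that holds along every sequence of choices holds uniformly over those choices. Second, averages and conditional expectations preserve uniform integrability, so $\|X\|^2/n$, $v^\top\Sigma_{k(X)}v$ and $(G^\top v)^2$ are uniformly integrable over $n$ and $\|v\|\le1$. In particular, $G$ satisfies Assumption~\ref{as:X}. Third, random probability measures are tight when their mean measures are tight. If two tight sequences satisfy $P_nf-P_n'f\to0$ in probability for each bounded continuous $f$, then every joint limit lies on the diagonal, so $\dist(P_n,P_n')\to0$ in probability.

\begin{proof}[Proof of Proposition~\ref{prop:partition}]
Let $X'$ be an independent copy of $X$ and put $\mathcal K(X,X')=(X^\top X')^2/n$. This kernel is uniformly integrable, because
\[
\E[\mathcal K\one\{\mathcal K>M^2\}]\le\E\Big[\tfrac{\|X\|^2}{n}\one\{\|X\|^2>Mn\}\Big]+\Gamma\sup_{\|v\|=1}\E\big[(X^\top v)^2\one\{(X^\top v)^2>M\}\big].
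\]
The weak regularity lemma (\citealp{FK99}; \citealp[Section 9.2]{Lovasz12}) states that a symmetric kernel with values in $[0,M]$ is within $\delta$ of a kernel that is constant on products of cells of some partition. Here the number of cells is bounded in terms of $M/\delta$, and the norm of a kernel $\mathcal K'$ is $\sup_{|f|,|f'|\le1}|\E f(X)f'(X')\mathcal K'(X,X')|$. By truncation, the same conclusion holds for $\mathcal K$, with at most $K(\delta)$ cells for every $n$.

Given $\|A\|\le1$, let $f$ be the sign of $X^\top AX-\tr(A\Sigma_{k(X)})$ and put $\tilde f=f-\E[f\mid k(X)]$. Then $|\tilde f|\le2$, and $\tilde f$ annihilates the step kernel. Hence
\begin{align*}
\E|X^\top AX-\tr(A\Sigma_{k(X)})|&=\tr\big(A\,\E[\tilde fXX^\top]\big)\le\sqrt d\,\|\E[\tilde fXX^\top]\|_F\\
&=\sqrt{dn}\,\big(\E[\tilde f(X)\tilde f(X')\mathcal K]\big)^{1/2}\le2n\sqrt{\Gamma\delta}.
\end{align*}
Now merge all cells of probability below $1/\log n$ into the largest cell. Approximate $q=X^\top AX/n$ by its old conditional mean on the retained cells. On the small cells use the value on the largest cell, which is at most $\Gamma K(\delta)$ in absolute value. The small cells have total probability $o(1)$ and $|q|\le\|X\|^2/n$, so the $L^1$ error is at most $2\sqrt{\Gamma\delta}+o(1)$. The conditional mean for the merged partition has at most twice this error. Finally, let $\delta\to0$ slowly.
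\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Write $\Sigma=\Sigma_{k(X)}$. For a bounded complex function $\zeta$ of $(X,Y)$, define
\[
\Theta_\zeta(v)=\E\big[(X-\ii\Sigma v)\,\zeta\,e^{\ii X^\top v}\big]\in\mathbb C^d .
\]
This vector measures the failure of Gaussian integration by parts. By Cauchy--Schwarz,
\begin{equation}\label{eq:theta}
\|\Theta_\zeta(v)\|\le\|\zeta\|_2+\big(\E[|\zeta|^2\,v^\top\Sigma v]\big)^{1/2}.
\end{equation}
For bounded $\zeta$ and $v$, the right side is bounded and tends to zero with $\|\zeta\|_2$, uniformly in $n$.

\emph{Step 1: the range of $\Theta_\zeta$ is small.} Fix $C,\varepsilon>0$. We claim that $\{\Theta_\zeta(v):\|v\|\le C\}$ has an $\varepsilon$-net of size $e^{o(n)}$, uniformly over $|\zeta|\le1$. By (\ref{eq:theta}) we may assume that $\zeta=0$ on $\{\|X\|^2>Mn\}$ for a constant $M$. Fix $\alpha>0$ and put $\zeta'=\zeta e^{\alpha^2\|X\|^2/(2n)}$, so that $|\zeta'|\le c:=e^{\alpha^2M/2}$. The Jacobian of $\Theta_{\zeta'}$ at $x$ is
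\[
\ii\,\E\big[(XX^\top-\Sigma)\zeta'e^{\ii X^\top x}\big]+\sum_k\Sigma_kx\;\E\big[\one\{k(X)=k\}\zeta'e^{\ii X^\top x}X^\top\big].
\]
The first matrix has operator norm at most $2c$, and by (\ref{eq:regular}) its nuclear norm is at most $2cn\kappa_n$. Its squared Frobenius norm is therefore at most $4c^2n\kappa_n=o(n)$. The second matrix has Frobenius norm at most $c\|x\|\log^2n$.

Let $Z_v\sim\mathcal N(v,\alpha^2I_d/n)$. The Gaussian Poincar\'e inequality gives $\E\|\Theta_{\zeta'}(Z_v)-\E\Theta_{\zeta'}(Z_v)\|^2\to0$. Integrating over $Z_v$ cancels the factor in $\zeta'$ and gives
\[
\E\,\Theta_{\zeta'}(Z_v)=\Theta_\zeta(v)+\frac{\alpha^2}{n}\E\big[\Sigma X\zeta e^{\ii X^\top v}\big]=\Theta_\zeta(v)+O(n^{-1}\log^2n).
\]
Thus, for large $n$ and uniformly in $\zeta$ and $\|v\|\le C$, the set $A_v=\{x:\|\Theta_{\zeta'}(x)-\Theta_\zeta(v)\|<\varepsilon/2\}$ contains $Z_v$ with probability at least $1/2$. The likelihood ratio of $Z_v$ to $Z_0$ has second moment $e^{n\|v\|^2/\alpha^2}$, so Cauchy--Schwarz gives $\PP(Z_0\in A_v)\ge\frac14e^{-nC^2/\alpha^2}$. Values of $\Theta_\zeta$ that are $\varepsilon$-separated have disjoint sets $A_v$, so there are at most $4e^{nC^2/\alpha^2}$ of them. As $\alpha$ is arbitrary, the claim follows. This way of counting comes from the proof of the dual Sudakov inequality (\citealp[Section 3.3]{LT91}; see also \citealp{Latala06}).

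\emph{Step 2: the set $N$.} Consider the functions $\zeta=a(k(X))e^{\ii(\theta_1Y+\theta_2T)}$ with $a\in[0,1]^K$ and $\|\theta\|\le j$. Since $Y$ is tight and $K\le\log n$, they have $L^2$-nets of size $e^{o(n)}$ at every fixed scale. By Step 1 and (\ref{eq:theta}), the set of all corresponding $\Theta_\zeta(v)$ with $\|v\|\le j$ has a $(1/j)$-net of size $e^{o(n)}$. This remains true for some $j=j_n\to\infty$. Let $N$ consist of the nonzero real and imaginary parts of the net points, normalized to unit length, and one arbitrary unit vector. For $\zeta$ and $v$ as above,
\begin{equation}\label{eq:stein}
|u^\top\Theta_\zeta(v)|\le\|u\|/j_n+2(\|\Theta_\zeta(v)\|+1)\|u\|_\mu .
\end{equation}

\emph{Step 3: characteristic functions.} Let $u$ be a fixed linear combination of $u_1,\dots,u_m$, fix $\theta\in\R^2$ and $s\in\R$, and let $a=a_n\in\{0,1\}^K$. For $t\in[0,1]$ put
\[
v_t=s\mu+tu,\qquad\zeta_t=a(k(X))\,e^{-(1-t^2)u^\top\Sigma u/2}\,e^{\ii(\theta_1Y+\theta_2T)},\qquad\chi(t)=\E[\zeta_te^{\ii X^\top v_t}].
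\]
Then
\[
\chi'(t)=\ii\,u^\top\Theta_{\zeta_t}(v_t)-s\,\E\big[u^\top\Sigma\mu\,\zeta_te^{\ii X^\top v_t}\big],
\]
which tends to zero uniformly in $t$ by (\ref{eq:stein}). So $\chi(1)-\chi(0)\to0$. These two numbers are the Fourier transforms of the two laws in the proposition, mixed with weights $p_ka(k)$. By tightness and L\'evy's theorem, the two mixtures asymptotically agree on each bounded continuous $f$. Choosing $a$ according to the sign of the discrepancy in each cell shows that the $p$-average of the absolute discrepancies tends to zero. The third fact above completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

Fix $T=T_n(X,Y)$ and $\psi$, with $|\psi|\le1$, and take $N$ from Proposition~\ref{prop:clt}. We write $\kk$ for a random cell with law $(p_k)$, independent of everything else. The proof compares a lower bound on the primal value with an upper bound on a perturbed dual value.

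\subsection{Preliminaries}

We start with the problem in a single cell. For a law $P$ of $(S,T)\in\R\times[-1,1]$ and $b,\lambda\ge0$, let
\[
\cE_\lambda(P,b)=\min\Big\{\E[\ell(S)-\eta S-\lambda T\psi(\eta)]+b\|\eta\|_2\Big\},
\]
where the minimum is over joint laws of $(S,T,\eta)$ that extend $P$ and have $\eta\in I$. The integrand is continuous and bounded below. By tightness and the portmanteau theorem, the minimum is attained and $\cE_\lambda$ is lower semicontinuous in $(P,b)$. Define
\[
\rho=\sup\{t\ge0:\|[S]_{tI}\|_2\le b\},\qquad\varphi(S)=[S/\rho]_I,\qquad m(P,b)=\E[T\psi(\varphi(S))].
\]
Call $(P,b)$ \emph{nondegenerate} if $\PP(S=0)=0$ and, in case $b>0$, $S$ has a positive density on $\R$.

\begin{lemma}\label{lem:cell}
(i) The choice $\eta=\varphi(S)$ attains $\cE_0(P,b)$, and $0\le\cE_0(P,b)\le b$. If the laws of $S$ under $P$ and $P'$ are at distance $\delta$, then $|\cE_0(P,b)-\cE_0(P',b)|\le2\delta+2b\sqrt\delta$.

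(ii) Let $(P,b)$ be nondegenerate. If $(P_n,b_n)\to(P,b)$ and $\eta_n$ attains $\cE_0(P_n,b_n)$ up to $o(1)$, then $(S_n,T_n,\eta_n)$ converges in law to $(S,T,\varphi(S))$. Moreover, $m$ is continuous at $(P,b)$, and $(\cE_0(P,b)-\cE_\lambda(P,b))/\lambda\to m(P,b)$ as $\lambda\downarrow0$.
\end{lemma}

\begin{proof}
For $\eta\in I$ and any random variable $Q$ with $\|Q\|_2\le b$,
\begin{equation}\label{eq:gap}
\begin{split}
\E[\ell(S)-\eta S]+b\|\eta\|_2={}&\E[\ell(S)-\ell(S-Q)]\\
&+\E[\ell(S-Q)-\eta(S-Q)]+\big(b\|\eta\|_2-\E\eta Q\big).
\end{split}
\end{equation}
The last two terms are nonnegative. Both vanish for $Q=[S]_{\rho I}$ and $\eta=\varphi(S)$. Indeed, $\|Q\|_2=b$ when $\rho<\infty$, while $Q=S$ and $\eta=0$ when $\rho=\infty$. So $\varphi(S)$ is optimal and
\[
\cE_0(P,b)=\max_{\|Q\|_2\le b}\E[\ell(S)-\ell(S-Q)]\in[0,b].
\]
The continuity bound follows from this formula on coupling $S$ and $S'$ so that $\PP(|S-S'|>\delta)\le\delta$. As $\cE_0$ is also $1$-Lipschitz in $b$, it is jointly continuous.

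For (ii), we first show that the minimizer is unique. This is clear when $b=0$. If $b>0$, then $\rho>0$. Take $Q=[S]_{\rho I}$. A minimizer makes the last term of (\ref{eq:gap}) vanish, so $\eta=cQ$ for some $c\ge0$. If $\rho=\infty$, then $Q$ is unbounded and $c=0$. Otherwise the event $\{S\notin\rho I\}$ has positive probability, and on it the middle term forces $\eta=Q/\rho$. In both cases $\eta=\varphi(S)$.

Every limit point of $(S_n,T_n,\eta_n)$ is a minimizer, by the portmanteau theorem and the continuity of $\cE_0$. This proves the convergence in law and the continuity of $m$. Finally, a minimizer $\eta_\lambda$ for $\cE_\lambda$ is $2\lambda$-optimal for $\cE_0$, and $m(P,b)\le(\cE_0-\cE_\lambda)/\lambda\le\E[T\psi(\eta_\lambda)]\to m(P,b)$.
\end{proof}

Part (i) justifies (\ref{eq:eta}). With $P_k=\Law_k(S_W,T)$, it also shows that for admissible $W$,
\begin{equation}\label{eq:value}
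\cV(W)=\E[\ell(S_W)-\ell(Y)]-\sum_kp_k\,\cE_0(P_k,b_k)+\E\,r(W).
\end{equation}

\begin{lemma}\label{lem:nondeg}
Let $W$ be admissible with $\|W\|_2$ bounded.

(i) We have $\sum_kp_k(b_k/\sigma_k)^2\le d/n$, where $0/0=0$. If $\delta_k\in[0,1]$ and $\sum_kp_k\delta_k\to0$, then $\sum_kp_kb_k\sqrt{\delta_k}\to0$, uniformly in $W$. In particular, $b_\kk$ is uniformly integrable.

(ii) Under Assumption~\ref{as:Y}, the random pairs $(P_\kk,b_\kk)$ are tight, and every limit in law is almost surely nondegenerate.
\end{lemma}

\begin{proof}
For $a\in\R^K$ put
\[
H_a=n^{-1/2}\sum_ka_k\sqrt{p_k}\,\Sigma_k^{1/2}h_k,\qquad\text{so that}\qquad H_a^\top u=\sum_kp_ka_k\xi_k(u).
\]
This is a centered Gaussian vector with covariance $n^{-1}\sum_kp_ka_k^2\Sigma_k$. Whitening it and applying Cauchy--Schwarz gives
\[
\sum_kp_ka_kb_k=\E\,H_a^\top(W-\E W)\le\sqrt{d/n}\,\Big(\sum_kp_ka_k^2\sigma_k^2\Big)^{1/2}.
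\]
This proves the first claim. The second follows with $a_k=\sqrt{\delta_k}$, since $\sum_kp_k\delta_k\sigma_k^2\le\|W\|_2^2\sup_{\|v\|=1}\E[\delta_{k(X)}(X^\top v)^2]$.

For (ii), the triples $(\Law_\kk(Y-X^\top\E W,T),\sigma_\kk,b_\kk/\sigma_\kk)$ are tight, by (i) and the bound $\E\sigma_\kk^2\le\|W\|_2^2$. In any limit, the mean of the random law of $Y-X^\top\E W$ has no atom at zero by Assumption~\ref{as:Y}. Hence the random law itself almost surely has none. In the limit, $b>0$ implies $\sigma>0$. Adding $\sigma g$ therefore gives a nondegenerate pair.
\end{proof}

We record for later use that the linear map $h\mapsto H_q$ has norm at most $n^{-1/2}$ when $q\in[0,1]^K$.

\subsection{Reduction to the auxiliary optimization problem}\label{app:reduction}

Fix a finite set $J\subset I$ and a continuous function $f(y,T,\eta,t)$ that is $1$-Lipschitz in $t$, with $\max_{\eta\in J}f(y,T,\eta,0)$ bounded. For $\mu\in\R^d$ and a nonempty bounded set $\cU$ with $r<\infty$ on $\mu+\cU$, let
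\[
\Phi(\mu,\cU)=\max_{\eta\in J^n}\inf_{u\in\cU}\Big\{\frac1n\sum_{i=1}^nf(Y_i,T_i,\eta_i,X_i^\top\mu+X_i^\top u)+r(\mu+u)\Big\}.
\]
Define $\Phi^G$ by replacing $X_i^\top u$ with $G_i^\top u$, where the $(X_i,Y_i,G_i)$ are i.i.d.\ copies of $(X,Y,G)$. Such infima can be restricted to a countable dense subset of the graph of $r$, which settles all questions of measurability.

\begin{proposition}\label{prop:replace}
Consider a deterministic family of $e^{o(n)}$ uniformly bounded pairs $(\mu,\cU)$ over which $\sup_{u\in\cU}\|u\|_\mu\to0$ uniformly. Then the maximum of $|\Phi-\E\Phi^G|$ over the family tends to zero in probability.
\end{proposition}

\begin{proof}
\emph{Step 1: truncation and concentration.} Clip the last argument of $f$ to $[-M,M]$. By Lemma~\ref{lem:trunc}, applied to $X$ and to $G$, this changes all the $\Phi$ and $\Phi^G$ by at most a common random amount whose mean is arbitrarily small for large $M$. After clipping, deleting one observation changes $\Phi$ by $O(1/n)$. McDiarmid's inequality and a union bound give $\max|\Phi-\E\Phi|\to0$ in probability. This step does not use the condition on $\|u\|_\mu$. It remains to compare the two expectations for the clipped $f$.

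\emph{Step 2: smoothing.} Split $\cU$ into $e^{O(n)}$ pieces of diameter $\varepsilon$. Keep one point $u$ from each piece and give it the cost $c(u)$, the infimum of $r(\mu+\cdot)$ over that piece. By Lemma~\ref{lem:trunc}, both expectations change by $O(\varepsilon)$. Let $t_i(u)$ denote the last argument of $f$ in row $i$. For fixed $\varepsilon$, the discretized value is within $O(1/\alpha)$ of
\[
\Phi_\alpha=\frac1{\alpha n}\log\sum_{\eta\in J^n}\Big(\sum_u\exp\Big\{-\alpha\sum_if(Y_i,T_i,\eta_i,t_i(u))-\alpha nc(u)\Big\}\Big)^{-1}.
\]
It therefore suffices to fix $M,\varepsilon,\alpha$ and show that switching one row from $X_i^\top u$ to $G_i^\top u$ changes $\E[\alpha n\Phi_\alpha]$ by $o(1)$, uniformly in the other rows.

\emph{Step 3: switching a row.} Let $\omega(\eta\mid y,T)$ be the probability vector on $J$ proportional to $e^{\alpha f(y,T,\eta,0)}$, and put
\[
e(y,T,\eta,t)=e^{-\alpha(f(y,T,\eta,t)-f(y,T,\eta,0))}\in[e^{-\alpha M},e^{\alpha M}].
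\]
Up to terms that the switch does not affect, $\alpha n\Phi_\alpha$ equals
\[
\log\sum_{\eta\in J}\omega(\eta\mid Y_i,T_i)\int\Big(\int e(Y_i,T_i,\eta,t_i(u))\,\pi_{\eta'}(du)\Big)^{-1}\pi(d\eta').
\]
Here $\pi$ is a probability measure on $J^{n-1}$ and each $\pi_{\eta'}$ is a probability measure on $\cU$, all determined by the other rows. Approximate $\log x$ and $1/x$ uniformly by polynomials on a compact neighbourhood of $[e^{-\alpha M},e^{\alpha M}]$ in $(0,\infty)$, and expand powers of integrals using independent draws. To any prescribed uniform accuracy, the last display becomes
\[
\int\tilde f\big(Y_i,T_i,t_i(u_1),\dots,t_i(u_m)\big)\,\Pi(du_1\cdots du_m).
\]
The integer $m$ and the bounded continuous function $\tilde f$ do not depend on $n$. The probability measure $\Pi$ on $\cU^m$ is determined by the other rows. By Proposition~\ref{prop:clt} and tightness, the switch changes the expectation of the integrand by $o(1)$, uniformly over $\cU^m$ and over the family.
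\end{proof}

We next apply Gordon's inequality \citep{Gordon85} in the following form. Let $A_{ij}$ and $A'_{ij}$ be finite centered Gaussian arrays with $\E A_{ij}A_{i'j'}\ge\E A'_{ij}A'_{i'j'}$, and with equality when $i=i'$. Then
\[
\E\min_i\max_j(A_{ij}+c_{ij})\ge\E\min_i\max_j(A'_{ij}+c_{ij})
\]
for all constants $c_{ij}$. The discretization in Step 2 extends this to our index sets.

Condition on the data. Let $n\hat p_k$ be the number of observations in cell $k$, let $\eta^{(k)}$ be the corresponding subvector of $\eta$, and put $q_k(\eta)=\|\eta^{(k)}\|/\sqrt{n\hat p_k}\in[0,1]$. Empty cells contribute zero. With independent standard Gaussians $z_k$ and $g_i$, compare
\[
-\sum_i\eta_iG_i^\top u+\sum_kz_k\|\eta^{(k)}\|\,|u|_k\qquad\text{and}\qquad\sum_i\eta_ig_i|u|_{k(X_i)}-\sum_k\|\eta^{(k)}\|\,h_k^\top\Sigma_k^{1/2}u .
\]
The covariance of the first process minus that of the second is
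\[
\sum_k\big(\|\eta^{(k)}\|\|\eta'^{(k)}\|-\langle\eta^{(k)},\eta'^{(k)}\rangle\big)\big(|u|_k|u'|_k-u^\top\Sigma_ku'\big)\ge0,
\]
and it vanishes if $\eta=\eta'$ or $u=u'$. After division by $n$, the terms in $z_k$ are uniformly $o(1)$ in $L^1$. Consequently, up to $o(1)$, the substitution
\begin{equation}\label{eq:gordon}
-\frac1n\sum_i\eta_iG_i^\top u\quad\longmapsto\quad\frac1n\sum_i\eta_ig_i|u|_{k(X_i)}-\sum_k\sqrt{p_k\hat p_k}\;q_k(\eta)\,\xi_k(u)
\end{equation}
can only decrease an expected $\inf_u\max_\eta$, and can only increase an expected $\max_\eta\inf_u$. No convexity is involved.

We have $K\le\log n$, $|\xi_k(u)|\le\|u\|\,\|h_k\|\log n/\sqrt n$ and $\E|\hat p_k-p_k|\le n^{-1/2}$. The weights $p_k$, $\hat p_k$ and $\sqrt{p_k\hat p_k}$ can therefore be interchanged in front of $\xi_k$, $b_k$ or $\cE_\lambda(\cdot,b_k)$ at a uniform cost of $o(1)$ in $L^1$. We do so without further comment.

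\subsection{Analysis of the asymptotic program}\label{app:program}

Write $\cV(W)=\Lambda(\E W,\sigma(W),b(W))+\E\,r(W)$. The function $\Lambda$ on $\R^d\times\R^K\times\R^K$ is a finite supremum of affine functions, with $\Lambda(0)=0$. It is nonincreasing and $p_k$-Lipschitz in $b_k$. It is even in each $\sigma_k$, hence nondecreasing for $\sigma_k\ge0$. Since $\sigma_k(W)$ is a seminorm and $b_k(W)$ is linear, $\cV$ is convex. It is lower semicontinuous by Fatou's lemma, so it attains its minimum on the weakly compact ball $\|W\|_2\le B$.

\begin{lemma}\label{lem:same}
If $W$ and $W'$ are near-minimizers, then $\|\eta_W-\eta_{W'}\|_2\to0$.
\end{lemma}

\begin{proof}
Let $\bar W=(W+W')/2$ and $\bar\eta=\eta_{\bar W}$. Since $\bar\eta$ is nondecreasing in $g$, we have $\E_k[\bar\eta g]\ge0$, so $L(\cdot,\bar\eta)$ is convex. Thus
\[
2V_n\le2L(\bar W,\bar\eta)\le L(W,\bar\eta)+L(W',\bar\eta)\le\cV(W)+\cV(W')=2V_n+o(1).
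\]
Hence $L(W,\bar\eta)=\cV(W)-o(1)$. In other words, the suboptimality of $\bar\eta$ for $\cE_0(P_\kk,b_\kk)$ tends to zero in mean. Along a subsequence and in a Skorokhod representation, this suboptimality, $b_\kk$ and $\Law_\kk(S_W,T,\eta_W,\bar\eta)$ converge almost surely. By Lemmas~\ref{lem:nondeg}(ii) and \ref{lem:cell}(ii), the last two coordinates of the limit both equal $\varphi(S)$. So $\|\eta_W-\bar\eta\|_2\to0$, and the same holds for $W'$.
\end{proof}

We are therefore free to work with a convenient near-minimizer.

\begin{lemma}\label{lem:lipschitz}
For every $\varepsilon>0$ there is an admissible $W$ with $\|W\|_2\le B$ and $\cV(W)\le V_n+\varepsilon B^2/2$ that is a $(\varepsilon\sqrt n)^{-1}$-Lipschitz function of $h$.
\end{lemma}

\begin{proof}
Let $W$ be an admissible minimizer of $\cV+\frac\varepsilon2\|\cdot\|_2^2$ on the ball. The point $0$ is strictly feasible, so a Lagrange multiplier exists. Thus $W$ minimizes $\cV+\frac{\varepsilon'}2\|\cdot\|_2^2$ without constraint, for some $\varepsilon'\ge\varepsilon$. Put $\tilde r(w)=r(w)+\frac{\varepsilon'}2\|w\|^2$ and define the convex function
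\[
\Omega(\mu',\sigma',b')=\inf\big\{\E\,\tilde r(W'):\ \E W'=\mu',\ \sigma_k(W')\le\sigma_k',\ b_k(W')=b_k'\text{ for all }k\big\}.
\]
The parameters $(\mu,\sigma,b)$ of $W$ minimize $\Lambda+\Omega$, and $W$ attains $\Omega$ there. Since $\Lambda$ is finite, the sum rule gives a subgradient $(-v,(a_k),(-p_kq_k))$ of $\Lambda$ at this point whose negative is a subgradient of $\Omega$. We have $q_k\in[0,1]$ by the properties of $\Lambda$, and $a_k\ge0$ because $\Omega$ is nonincreasing in $\sigma_k'$. It follows that $W$ minimizes
\[
W'\mapsto\E\big[\tilde r(W')-(v+H_q)^\top W'\big]+\sum_ka_k\sigma_k(W').
\]
When $\sigma_k>0$, we have $\sigma_k(W')\le\sigma_k/2+\E|W'-\mu|_k^2/(2\sigma_k)$, with equality at $W$. When $\sigma_k=0$, we impose the constraint $|W'-\mu|_k=0$, which $W$ satisfies. Then $W$ also minimizes the resulting upper bound, which can be minimized pointwise. So, almost surely, $W$ is the minimizer of
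\[
w\mapsto\tilde r(w)+\sum_{k:\sigma_k>0}\frac{a_k}{2\sigma_k}|w-\mu|_k^2-(v+H_q)^\top w
\]
over a fixed affine subspace. By strong convexity this minimizer is $\varepsilon^{-1}$-Lipschitz in $H_q$, and $H_q$ is $n^{-1/2}$-Lipschitz in $h$.
\end{proof}

\begin{lemma}\label{lem:coercive}
If $K=1$ and $d/n\le\gamma<1$, there are constants $c,M>0$ such that $\cV(W)\ge c\|W\|_2-M$ for all admissible $W$.
\end{lemma}

\begin{proof}
Let $t=\|W\|_2>0$, $U=(S_W-Y)/t$ and $\delta=1-\sqrt\gamma$. Then $\E U^2=1$, the variables $U^2$ are uniformly integrable, and $b_1\le\sqrt\gamma\,t$. Choose $M_1$ so that $\tilde U=[U]_{[-M_1,M_1]}$ always satisfies $\E U\tilde U\ge1-\delta/2$, and put $a=\tau_0/M_1$. Take $\eta=a\tilde U$ on $\{|Y|\le M\}$ and $\eta=\ell'(Y)$ elsewhere. With $p=\PP(|Y|>M)$,
\[
L(W,\eta)\ge-M+t\big(a(1-\delta/2)-\sqrt p\big)-\sqrt\gamma\,t\,(a+\sqrt p)\ge-M+t\,(a\delta/2-2\sqrt p).
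\]
Now choose $M$ large, using the tightness of $Y$.
\end{proof}

\subsection{Final steps}

The following lower bound does not use the boundedness condition in Assumption~\ref{as:R}.

\begin{proposition}\label{prop:lower}
Let $\cW=\cW_n$ be deterministic subsets of a ball of fixed radius $B\ge1$. There is a sequence $\delta_n'\to0$ such that
\[
\inf_{w\in\cW}F_n(w)\ge\inf_W\cV(W)-o_\PP(1).
\]
Here $W$ ranges over the admissible vectors with values in $\cW$ that satisfy $\dist(\Law(S_W),\Law(Y-X^\top w))\le\delta_n'$ for some $w\in\cW$.
\end{proposition}

\begin{proof}
We may discard the points where $r=\infty$.

\emph{Step 1: partitioning $\cW$.} The quantity $\|u\|_\mu$ is the maximum of $|a^\top u|$ over $a\in N$ and over the $2^K\le n$ vectors $a=\sum_k\pm p_k\Sigma_k\mu$, which have norm at most $\|\mu\|$. Given $w\in\cW$, start from $\mu=0$. While one of these vectors has $|a^\top(w-\mu)|>\varepsilon$, add $\pm\varepsilon a/(4B^2)$ to $\mu$, with the sign of $a^\top(w-\mu)$. By induction $\|w-\mu\|\le B$ and $\|a\|\le2B$, and each step lowers $\|w-\mu\|^2$ by at least $\varepsilon^2/(4B^2)$. The procedure therefore stops with $\|w-\mu\|_\mu\le\varepsilon$, and it has at most $(2|N|+2n+1)^{4B^4/\varepsilon^2}$ possible outputs.

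Group the points $w=\mu+u$ by the output $\mu$ and by the values $s_k$ obtained by rounding each $|u|_k$ to a multiple of $\varepsilon$. If $\varepsilon=\varepsilon_n\to0$ slowly, this gives $e^{o(n)}$ pieces $\mu+\cU$. Apply Proposition~\ref{prop:replace} with $J$ a singleton and $f=\ell(y-t)-\ell(y)$. It remains to bound $\E\Phi^G(\mu,\cU)$ from below along an arbitrary sequence of pieces.

\emph{Step 2: laws within a piece.} Put $S=Y-X^\top\mu+s_{k(X)}g$. Let $W$ take values in $\mu+\cU$ and put $\bar u=\E W-\mu$. Then $\|\bar u\|_\mu\le\varepsilon_n$, and $(\sigma_k(W)^2+|\bar u|_k^2)^{1/2}$ is within $\varepsilon_n$ of $s_k$. Proposition~\ref{prop:clt}, applied to $\bar u$, gives
\begin{equation}\label{eq:piece}
\sum_kp_k\,\dist\big(\Law_k(Y,S_W),\Law_k(Y,S)\big)\to0
\end{equation}
uniformly in $W$. A constant $W=w$ is a special case, so every such $W$ meets the side condition of the proposition for a suitable $\delta_n'$. Since $S_W-Y$ and $S-Y$ are bounded in $L^2$, we also obtain $\E[\ell(S_W)-\ell(Y)]-\E[\ell(S)-\ell(Y)]\to0$.

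\emph{Step 3: the auxiliary problem.} Write $\ell$ as a maximum over $I$, apply (\ref{eq:gordon}), and replace $|u|_k$ by $s_k$. Put $S_i=Y_i-X_i^\top\mu+s_{k(X_i)}g_i$, and let $\hat\E_k$ denote the sample average in cell $k$. We get
\[
\E\Phi^G\ge\E\inf_{u\in\cU}\Big\{\sum_k\hat p_k\hat\Lambda_k(\xi_k(u))+r(\mu+u)\Big\}-o(1),\qquad\hat\Lambda_k(b)=\max_\eta\big\{\hat\E_k[\eta S-\ell(Y)]-b\,q_k(\eta)\big\}.
\]
Each $\hat\Lambda_k$ is convex and nonincreasing on $\R$. Condition on the data and the $g_i$, choose a measurable $u(h)$ that attains the infimum up to $1/n$, and put $W=\mu+u(h)$. By Jensen's inequality, the conditional mean of the infimum is at least $\sum_k\hat p_k\hat\Lambda_k(b_k(W))+\E\,r(W)-1/n$. Flipping signs to make $W$ admissible can only lower this bound. By Lemma~\ref{lem:cell}(i), the bound then equals
\[
\frac1n\sum_i[\ell(S_i)-\ell(Y_i)]-\sum_k\hat p_k\,\cE_0(\hat P_k,b_k(W))+\E\,r(W)-\frac1n,
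\]
where $\hat P_k$ is the empirical law of $(S_i,T_i)$ in cell $k$. As $np_k\ge n/\log n$, we have $\sum_kp_k\,\dist(\hat P_k,\Law_k(S,T))\to0$ in probability. Combine this with Step 2, the continuity bound in Lemma~\ref{lem:cell}(i), and Lemma~\ref{lem:nondeg}(i). The last display then differs from (\ref{eq:value}) by an error whose supremum over admissible $W$ with values in the piece is $o(1)$ in $L^1$. Hence $\E\Phi^G\ge\inf_W\cV(W)-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{as:R} and Proposition~\ref{prop:lower} give
\begin{equation}\label{eq:lower}
\max D_n=\inf F_n\ge V_n-o_\PP(1).
\end{equation}
By Lemma~\ref{lem:same}, we may take $W$ from Lemma~\ref{lem:lipschitz}, with $\varepsilon_n\to0$ so slowly that $\varepsilon_n\ge n^{-1/4}$ and $\log(|N|+n)=o(n\varepsilon_n^2)$. It suffices to argue along subsequences. By Lemma~\ref{lem:nondeg}, we may thus assume that $(P_\kk,b_\kk)$ converges in law to an almost surely nondegenerate $(P,b)$.

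\emph{Step 1: a set of primal competitors.} Put $\mu=\E W$ and $u(h)=W(h)-\mu$. By Gaussian concentration, $\|u(h)\|_\mu$ and $\max_k\big||u(h)|_k-\sigma_k\big|$ tend to zero in probability. So there is an event of probability $1-o(1)$ on which both are uniformly $o(1)$, $\|u(h)\|\le B+1$ and $r(W)<\infty$. Let $\cU$ be the image of this event under $u$.

The mean $\E\,r(W)$ is bounded, because $\cV(W)\le o(1)$ and $\Lambda\ge-\|\mu\|-\sum_kp_k(\sigma_k+b_k)$. Hence $\cU$ contains a point $u_0$ with $r(\mu+u_0)=O(1)$. For $q\in[0,1]^K$, define
\[
\Upsilon(q)=\inf_{u\in\cU}\{r(\mu+u)-H_q^\top u\}.
\]
Substituting $u(h)$ on the good event and $u_0$ off it gives $\E\Upsilon(q)\le\E\,r(W)-\sum_kp_kq_kb_k+o(1)$, uniformly in $q$. The function $\Upsilon(q)$ is $O(n^{-1/2})$-Lipschitz in $h$. Its Lipschitz constant in $q$, for the maximum norm, has mean $O(\log n)$. Gaussian concentration on a grid of mesh $\log^{-2}n$, which has $e^{o(n)}$ points, gives
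\begin{equation}\label{eq:upsilon}
\E\sup_q\Big(\Upsilon(q)-\E\,r(W)+\sum_kp_kq_kb_k\Big)_+\to0 .
\end{equation}

\emph{Step 2: the perturbed dual.} Fix $\lambda\ge0$ and put $\Psi_n(\eta)=\frac1n\sum_iT_i\psi(\eta_i)$. Take $f=\eta(y-t)-\ell(y)+\lambda T\psi(\eta)$, and let $J$ be a grid in $I$ containing both endpoints. Round each $\eta_i$ to $J$, upward if $Y_i\ge0$ and downward otherwise, so that $\eta_iY_i$ does not decrease. Restricting the infimum in $D_n$ to $\mu+\cU$ shows that $\max_{I^n}(D_n+\lambda\Psi_n)$ is at most $\Phi(\mu,\cU)$ plus a nonnegative error. By Lemma~\ref{lem:trunc} and the continuity of $\psi$, the mean of this error tends to zero with the mesh, uniformly in $n$.

Proposition~\ref{prop:replace} gives $\Phi=\E\Phi^G+o_\PP(1)$. Apply (\ref{eq:gordon}), replace $|u|_k$ by $\sigma_k$, and bound the infimum over $u$ by (\ref{eq:upsilon}). The maximization over $\eta$ now separates across cells. Let $S_i=Y_i-X_i^\top\mu+\sigma_{k(X_i)}g_i$, and let $\hat P_k$ be the empirical law of $(S_i,T_i)$ in cell $k$. We find
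\begin{align*}
\E\Phi^G&\le\E[\ell(S_W)-\ell(Y)]-\E\,\cE_\lambda(\hat P_\kk,b_\kk)+\E\,r(W)+o(1)\\
&=V_n+\E\big[\cE_0(P_\kk,b_\kk)-\cE_\lambda(\hat P_\kk,b_\kk)\big]+o(1).
\end{align*}
The pair $(\hat P_\kk,b_\kk)$ also converges in law to $(P,b)$. The function $\cE_0$ is continuous and is dominated by the uniformly integrable $b_\kk$. The function $\cE_\lambda$ is lower semicontinuous and at least $-\lambda$. Letting the mesh tend to zero, we conclude that
\begin{equation}\label{eq:upper}
\max_{I^n}(D_n+\lambda\Psi_n)\le V_n+\E\big[\cE_0(P,b)-\cE_\lambda(P,b)\big]+o_\PP(1).
\end{equation}

\emph{Step 3: comparison.} With $\lambda=0$, (\ref{eq:lower}) and (\ref{eq:upper}) give $\inf F_n-V_n\to0$ in probability. With $\lambda>0$, they show that all $\hat\eta$ with $D_n(\hat\eta)\ge\max D_n-\delta_n$ simultaneously satisfy
\[
\Psi_n(\hat\eta)\le\lambda^{-1}\E\big[\cE_0(P,b)-\cE_\lambda(P,b)\big]+o_\PP(1).
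\]
By Lemma~\ref{lem:cell}(ii) and bounded convergence, the first term on the right tends to $\E\,m(P,b)$ as $\lambda\downarrow0$. The same lemma gives $\E[T\psi(\eta_W)]=\E\,m(P_\kk,b_\kk)\to\E\,m(P,b)$. This proves one side of the desired bound, and replacing $\psi$ by $-\psi$ proves the other.

Finally, the limit of $\Law(\eta_W)$ is a mixture of laws of $\varphi(S)$ for nondegenerate pairs. For each pair, either $\rho\in\{0,\infty\}$ or $S$ has a density. So there are no atoms outside $\{\tau-1,0,\tau\}$.
\end{proof}

\subsection{Boundedness of the fit and corollaries of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Since $F_n$ is convex and $F_n(0)=0$, it suffices to find $B$ such that $\inf_{\|w\|=B}F_n>0$ with probability tending to one. In case (a), this follows from Proposition~\ref{prop:lower} on the sphere and Lemma~\ref{lem:coercive}.

In the other cases, by Step 1 of the proof of Proposition~\ref{prop:replace}, it suffices to make the mean of this infimum at least one. We have $r(Bv)\ge Br(v)$ and
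\[
\ell(y-t)-\ell(y)\ge\tau_0|t|-2M-2|t|\one\{|y|>M\}.
\]
By Lemma~\ref{lem:trunc} and tightness, $\E\sup_{\|v\|=1}\frac1n\sum_i|X_i^\top v|\one\{|Y_i|>M\}$ is uniformly small for large $M$. So it is enough to show that
\begin{equation}\label{eq:smallball}
\liminf_n\ \E\inf_{\|v\|=1}\Big\{\frac{\tau_0}n\sum_i|X_i^\top v|+r(v)\Big\}>0 .
\end{equation}
Assumption~\ref{as:X} gives $\E|X^\top v|\ge c_0\|v\|$ for a constant $c_0>0$. Let $\mathcal C=\{v:\|v\|\le1,\ r(v)\le\delta\}$ and $y=n^{-1/2}\sum_i\omega_iX_i$, with independent random signs $\omega_i$. Suppose that $\E\sup_{v\in\mathcal C}y^\top v\le c_0\sqrt n/8$. Then symmetrization, contraction and Markov's inequality show that, with probability at least $1/2$, all unit vectors in $\mathcal C$ have $\frac1n\sum_i|X_i^\top v|\ge c_0/2$. This gives (\ref{eq:smallball}).

The supposition holds if $d/n\le c_0^2/64$, which proves (c). In case (b), the penalized coordinates of $v\in\mathcal C$ satisfy $\sum_j|\beta_j|\le\sqrt{\delta n/\lambda}$; for the $L_1$ penalty this uses $\sum_j|\beta_j|\le\sqrt d$. Hence, for any $t>0$,
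\[
\E\sup_{v\in\mathcal C}y^\top v\le1+t\sqrt{\delta n/\lambda}+\Big(\sum_j\E(|y_j|-t)_+^2\Big)^{1/2}.
\]
The $y_j^2$ are uniformly integrable, as one sees by splitting each $X_{ij}$ into a bounded part and a part with small $L^2$ norm. Choose $t$ large and then $\delta$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Suppose first that $K=1$ and $d/n\le\gamma<1$. For any $a$, the variable $|a+\sigma g|$ is stochastically larger than $|\sigma g|$. If $\sigma>0$, this gives
\[
\E[S_W]_{tI}^2\ge\E\min\{\sigma^2g^2,\tau_0^2t^2\}>\gamma\sigma^2\ge b^2
\]
once $t\ge C\sigma$, so $\rho\le C\sigma$. If $\sigma=0$, then $b=0$ and $\rho=0$ for large $n$.

Now assume that $\rho_{k(X)}=O_\PP(1)$. By Lemma~\ref{lem:nondeg}(ii), limit points of $\Law(S_W)$ have no atom at zero, and hence neither do those of $\Law(\eta_W)$. The claim about $\hat\eta$ follows from Theorem~\ref{thm:main}, because $\eta_W$ has the sign of $S_W$ whenever it is nonzero.

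For the primal claim, apply Proposition~\ref{prop:lower} to
\[
\cW=\{w:\|w\|\le B,\ |\mathrm{cover}(w)-\PP(S_W\le0)|>\delta\}.
\]
Suppose that along a subsequence some $W'$ allowed there is a near-minimizer. Lemma~\ref{lem:same} and the sign property give $\PP(S_{W'}\le0)-\PP(S_W\le0)\to0$. Limit points of $\Law(S_{W'})$ have no atom at zero, so the side condition gives $\mathrm{cover}(w)-\PP(S_W\le0)\to0$ for some $w\in\cW$. This is a contradiction. Hence $\inf_\cW F_n\ge V_n+c-o_\PP(1)$ for some $c>0$, and with probability tending to one $\cW$ contains no primal solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unreg}]
Put $\gamma_n=d/n$. We have $b\le\sigma\sqrt{\gamma_n}$, with equality for $W=\mu+\sigma h/\sqrt d$. The program therefore reduces to minimizing $\Lambda(\mu,\sigma,\sigma\sqrt{\gamma_n})$. By Lemma~\ref{lem:coercive}, this function has a bounded unconstrained minimizer, and we enlarge $B$ to include it. If $\eta_t$ is the maximizer (\ref{eq:eta}) at $(\mu,\sigma+t)$, with $t>0$, then optimality of $\sigma$ gives
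\[
\E[\eta_tg]\ge\sqrt{\gamma_n}\,\|\eta_t\|_2 .
\]
Suppose that $\sigma\to0$ along a subsequence, and let $t\to0$ as well. Lemma~\ref{lem:cell}(ii) gives $\eta_t-\ell'(Y-X^\top\mu)\to0$ in probability. The left side then tends to zero while $\|\eta_t\|_2\ge\tau_0-o(1)$, which is impossible. So $\sigma$ is bounded away from zero, and $\sigma\sqrt{\gamma_n}\le\rho\le C\sigma$ by the previous proof.

The definition of $\rho$ gives the third equation. Near the optimum, the maximizer $\eta$ depends continuously on $(\mu,\sigma)$, so the objective is differentiable there. The first-order conditions are $\E[X\eta]=0$ and $\E[\eta g]=\sqrt{\gamma_n}\|\eta\|_2=\gamma_n\sigma/\rho$. Gaussian integration by parts gives $\E[\eta g]=\sigma\PP(S\in\rho I)/\rho$, and the second equation follows. Every limit point of $\Law(\eta)$ has a positive density on the interior of $I$. Its quantile function is therefore continuous, which proves the last claim.
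\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Split each entry into a bounded centered part and a centered part of small variance. This verifies Assumption~\ref{as:X}. The off-diagonal part of $X^\top AX$ has second moment $O(d)$, and the centered diagonal part is $o(d)$ in $L^1$ by truncation, so the partition with $K=1$ is regular. Assumption~\ref{as:Y} holds because $P_\epsilon$ is atomless, and Assumption~\ref{as:R} follows from Lemma~\ref{lem:bounded}. By the first claim of Theorem~\ref{thm:main}, enlarging $B$ changes $V_n$ by $o(1)$. Thus $V_n\le\cV(W)+o(1)$ for every bounded sequence $W$.

Replace $\ell(Y)$ by $\ell(\epsilon)$ in (\ref{eq:program}), which shifts $\cV$ by a constant. Let $\mathsf B\sim P_\beta$ and $\mathsf h\sim\mathcal N(0,1)$ be independent. For $\beta_0\in\R$ and a square-integrable $U$, jointly distributed with $(\mathsf B,\mathsf h)$ and satisfying $\E\mathsf hU\ge0$, define
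\[
\cV_\infty(\beta_0,U)=\sup_\eta\Big\{\E\big[\eta(\epsilon-\beta_0+\|U\|_2\,g)-\ell(\epsilon)\big]-\sqrt\gamma\,\E[\mathsf hU]\,\|\eta\|_2\Big\}+\gamma\,\E\,\nu(\mathsf B+U).
\]
In this proof $h_j$ denotes a coordinate of $h$, and $\mathsf j$ is a uniformly chosen slope coordinate.

\emph{Every $(\beta_0,U)$ is attained in the limit.} Couple $\sqrt d\tilde\beta_{\mathsf j}$ optimally with $\mathsf B$. For each $j$, draw $\mathsf B_j$ from the law of $\mathsf B$ given $\mathsf j=j$, and draw $U_j$ from the law of $U$ given $(\mathsf B,\mathsf h)=(\mathsf B_j,h_j)$. Use $h_{j+1}$, indexed cyclically, as the source of randomness for both draws. Let $W$ have intercept $\beta_0$ and slopes $\tilde\beta_j+U_j/\sqrt d$. The triple $(\mathsf B_{\mathsf j},h_{\mathsf j},U_{\mathsf j})$ has the law of $(\mathsf B,\mathsf h,U)$, so $\max_j|\E U_j|/\sqrt d\to0$. By Lindeberg's theorem, $(\epsilon,S_W)$ converges in law to $(\epsilon,\epsilon-\beta_0+\|U\|_2g)$. Also $b(W)\to\sqrt\gamma\,\E\mathsf hU$ and $\E\,r(W)\to\gamma\E\nu(\mathsf B+U)$. By (\ref{eq:value}), $\cV(W)\to\cV_\infty(\beta_0,U)$.

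\emph{No bounded sequence does better.} Let $W$ be bounded and admissible. Along a subsequence its mean intercept tends to some $\beta_0$, and $(\sqrt d\tilde\beta_{\mathsf j},h_{\mathsf j},\sqrt d(W_{\mathsf j}-\tilde\beta_{\mathsf j}))$ converges in law to some $(\mathsf B,\mathsf h,U)$. Then $b(W)\to\sqrt\gamma\,\E\mathsf hU$ and $\liminf\E\,r(W)\ge\gamma\E\nu(\mathsf B+U)$. Only $O(\sqrt d)$ coordinates have $|\E W_j-\tilde\beta_j|>d^{-1/4}$. Deleting their contribution from $S_W$ can only lower the supremum over $\eta$, since we may take $\eta$ independent of those entries of $X$. Along a further subsequence, what remains of $S_W-\epsilon+\beta_0$ is asymptotically Gaussian and independent of $\epsilon$. Its variance is at least $\E U^2$ by Fatou's lemma. The supremum is nondecreasing in this variance, so $\liminf\cV(W)\ge\cV_\infty(\beta_0,U)$.

Applying the second claim to minimizers of (\ref{eq:program}) and comparing with the first shows that $\cV_\infty$ attains its minimum and that $V_n\to\min\cV_\infty$. Fix a minimizer of $\cV_\infty$, which can be chosen in terms of $(\tau,\gamma,\nu,P_\epsilon,P_\beta)$ alone. The sequence constructed from it is a near-minimizer for a large enough $B$. The limit of its pair $(\Law(S_W,1),b(W))$ is nondegenerate, so Lemma~\ref{lem:cell}(ii) and Theorem~\ref{thm:main} finish the proof.
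\end{proof}

\section{An additional technical lemma}

Assumption~\ref{as:X} does not control the operator norm of the design. The following weaker bound is all that we need. Its proof uses a decoupling argument for sparse sums, of the kind used by \citet{ALPT10}.

\begin{lemma}\label{lem:trunc}
Let $\Delta_M=\sup_{\|v\|\le1}\frac1n\sum_i(|X_i^\top v|-M)_+$. Under Assumption~\ref{as:X}, $\E\Delta_0\le1+2\sqrt\Gamma$ and $\lim_{M\to\infty}\sup_n\E\Delta_M=0$.
\end{lemma}

\begin{proof}
For $A\subseteq\{1,\dots,n\}$ put $y=\sum_{i\in A}\omega_iX_i$, with independent random signs $\omega_i$. For any bounded set of vectors $v$, symmetrization and contraction \citep{LT91} give
\begin{equation}\label{eq:sym}
\E\sup_v\sum_{i\in A}(|X_i^\top v|-M)_+\le n\sup_v\E(|X^\top v|-M)_++2\,\E\sup_vy^\top v .
\end{equation}
Taking $M=0$ proves the first claim.

Let $Z_\varepsilon$ be the supremum of $\|\sum_ia_iX_i\|/n$ over $a\in[-1,1]^n$ with $\sum_i|a_i|\le\varepsilon n$. For any $t>0$, the diagonal terms contribute at most $\varepsilon t+\E[n^{-1}\|X\|^2\one\{\|X\|^2>tn\}]$ to $\E Z_\varepsilon^2$. The off-diagonal sum is four times the average, over a uniformly random subset $A$, of
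\[
\sum_{i\in A}a_iX_i^\top v_a,\qquad v_a=\sum_{j\notin A}a_jX_j .
\]
Condition on $A$ and $(X_j)_{j\notin A}$, and put $s=\sup_a\|v_a\|\le n\Delta_0$ and $M'=s/(2\sqrt\varepsilon)$. The displayed sum is at most $\varepsilon nM'+\sum_{i\in A}(|X_i^\top v_a|-M')_+$. By (\ref{eq:sym}) and the inequality $(x-M')_+\le x^2/(4M')$, its supremum has mean at most $n\sqrt\varepsilon\,\E s+2\,\E\sup_ay^\top v_a$. Moreover,
\[
\E\sup_ay^\top v_a\le\sqrt{\varepsilon n}\,\Big(\sum_{j\notin A}\E(y^\top X_j)^2\Big)^{1/2}\le n^2\sqrt{\varepsilon\Gamma}.
\]
So the off-diagonal terms contribute at most $4\sqrt\varepsilon(1+4\sqrt\Gamma)$ to $\E Z_\varepsilon^2$. It follows that $\sup_n\E Z_\varepsilon^2\to0$ as $\varepsilon\to0$, and that $\E\Delta_0^2=\E Z_1^2$ is bounded.

If $\Delta_0\le\varepsilon M$, then for each $v$ in the unit ball at most $\varepsilon n$ indices have $|X_i^\top v|>M$, so $\Delta_M\le Z_\varepsilon$. Hence $\E\Delta_M\le\E Z_\varepsilon+\E\Delta_0^2/(\varepsilon M)$. Let $M\to\infty$ and then $\varepsilon\to0$.
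\end{proof}

\end{document}
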